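# A short proof of asymptotic linearity for weighted composite quantile regression under a leverage condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the main theorem of Xu, Wang & Huang (2014). It provides the linear representation and normal limit of the spline-based weighted composite quantile regression (WCQR) estimator in each submodel of a locally misspecified additive partially linear model, with errors independent of the covariates. The proof profiles out the splines and evaluates the profile score at one point at a time, by a conditional mean and variance calculation. It covers the whole original range of knot numbers, and needs two moments of the linear covariates and none of the errors. We add one assumption to the printed conditions, a bound on the leverages of the spline design. This bound is automatic for one nonparametric covariate, and holds for several if their joint density is bounded away from zero. Some addition is unavoidable: an example shows that the theorem is false if only the marginal densities are restricted, as in the printed statement.

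**Key words:** Additive partially linear model; Bahadur representation; Composite quantile regression; Leverage; Regression rank scores.

**Running headline:** Asymptotic linearity of composite quantile regression

## 1 Introduction

Focused model selection and frequentist model averaging (Claeskens & Hjort, 2003; Hjort & Claeskens, 2003) start from a linear representation of the estimator in every candidate submodel. Xu et al. (2014, Theorem 1) stated such a representation for a weighted version of the composite quantile estimator of Zou & Yuan (2008) in the additive partially linear model. The difficulty is that the loss is not smooth, while the number $J_n$ of spline knots may grow almost as fast as $n^{1/2}$.

The usual approach expands the loss or its score uniformly over a neighborhood of the spline coefficients. Xu et al. (2014) follow He & Shi (1996) in this. They rescale the parameters, derive a rate for the joint estimator, and obtain a second, finer uniform expansion, using three lemmas proved in a supplement. Related results also rest on empirical process bounds over the spline coefficients. Sherwood & Wang (2016) treat bounded linear covariates with $J_n\asymp n^{1/(2r+1)}$, where $r$ is the smoothness. The partially linear theorem of Chao et al. (2017) assumes bounded linear covariates and, for splines, $J_n^4(\log n)^3=o(n)$. These two papers allow heteroscedastic errors, but neither covers the theorem considered here.

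In this paper we dispense with the uniform expansion. After the splines are profiled out, the loss is a convex function of a parameter of fixed dimension, so it suffices to find its slope at each fixed point. Two moment bounds give that slope, provided the spline fit is consistent. No covering argument, exponential inequality, rate for the spline fit or preliminary consistency of the linear coefficients is needed. No result of Xu et al. (2014) is used.

We obtain the full conclusion of their theorem for $n^{1/(2r)}\ll J_n\ll n^{1/2}$, under their conditions and a leverage bound, Condition 5 below. Their printed conditions restrict only the marginal densities of the nonparametric covariates. Proposition 2 shows that the theorem is false in that generality, so no proof can avoid some further assumption. Ours is implied by the customary lower bound on the joint density. Design conditions with the same purpose appear in Chao et al. (2017) and Belloni et al. (2019).

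The ingredients have clear antecedents. The subgradients of the profile loss are composite versions of the regression rank scores of Gutenbrunner & Jurečková (1992). The closest earlier argument that we know is in Chiang et al. (2026, Appendix A.3.1), on fixed-effects panel quantile regression with bounded regressors. They control a profile score by conditioning on the residuals and centering each regressor at its conditional mean, and we take this device from them. Here it is combined with an integrated bound on the conditional mean, which permits unbounded covariates, and with a leverage argument for the spline fit. Passing from fixed points to the estimator by monotonicity or convexity is due to Jurečková (1969), Pollard (1991) and Hjort & Pollard (1993).

Section 2 fixes the model and the conditions. Section 3 states the theorem, explains the argument and discusses the added condition. Section 4 concludes, and the Appendix contains complete proofs.

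## 2 Notations and Conditions

Let $(\mathbf X_i,\mathbf Z_i,\varepsilon_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf X,\mathbf Z,\varepsilon)$, where $\mathbf X\in[0,1]^m$, $\mathbf Z\in\mathbb R^p$, and $\varepsilon$ is independent of $(\mathbf X,\mathbf Z)$. The responses are

$$Y_i=a_0+f_0(\mathbf X_i)+\mathbf Z_i^T\boldsymbol\beta_0+\varepsilon_i,\qquad f_0(\mathbf x)=\sum_{j=1}^m f_j(x_j). \tag{1}$$

Local misspecification means that $\boldsymbol\beta_0=\boldsymbol\beta^*+n^{-1/2}\bar{\boldsymbol\delta}$, with $\boldsymbol\beta^*=(\boldsymbol\beta_{f,0}^T,\mathbf 0^T)^T$ and $\bar{\boldsymbol\delta}=(\mathbf 0^T,\boldsymbol\delta^T)^T$ fixed. The matrix $\Pi_S$ selects the coordinates of submodel $S$. These include all coordinates of $\boldsymbol\beta_{f,0}$, so $\Pi_S^T\Pi_S\boldsymbol\beta^*=\boldsymbol\beta^*$.

For $r=r_0+r_1>1$, with $r_0$ an integer and $0<r_1\le1$, the class $\mathcal H_r$ consists of the functions on $[0,1]$ whose derivative of order $r_0$ is Hölder with exponent $r_1$. We use splines of degree $d\ge r_0$ with $J_n$ interior knots, the ratio of the longest to the shortest knot interval being bounded. An additive spline is a sum of $m$ such splines, one in each coordinate. Let

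$$\mathcal V=\{(h(\mathbf X_1),\ldots,h(\mathbf X_n))^T: h\text{ is an additive spline}\}.$$

This space contains the constants and has dimension $O(J_n)$. Let $\mathbf P$ be the orthogonal projection onto $\mathcal V$, and let $\lambda_n=\max_i\mathbf P_{ii}$ be the largest leverage.

Fix levels $\tau_k\in(0,1)$ and weights $w_k>0$, $k=1,\ldots,K$, and put $\rho_k(x)=x\{\tau_k-I(x<0)\}$. The WCQR estimator $\hat{\boldsymbol\beta}_S$ is the $\boldsymbol\beta_S$-component of any minimizer of

$$\sum_{k=1}^K\sum_{i=1}^n w_k\rho_k(Y_i-a_k-h_i-\mathbf Z_i^T\Pi_S^T\boldsymbol\beta_S) \tag{2}$$

over $\boldsymbol a\in\mathbb R^K$, $h\in\mathcal V$ and $\boldsymbol\beta_S$. Centering the covariates and the spline basis, as Xu et al. (2014) do, changes only the intercepts.

Let $G$ and $g$ be the distribution function and density of $\varepsilon$, and let $\xi_k=G^{-1}(\tau_k)$. Put $\Gamma(\mathbf x)=E(\mathbf Z\mid\mathbf X=\mathbf x)$, $\mathbf U_i=\mathbf Z_i-\Gamma(\mathbf X_i)$, $\boldsymbol\Sigma=\operatorname{var}(\mathbf U_1)$ and $\boldsymbol\Sigma_S=\Pi_S\boldsymbol\Sigma\Pi_S^T$. Norms are Euclidean, and $a_n\ll b_n$ means $a_n/b_n\to0$.

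*Condition 1:* Each $f_j$ is in $\mathcal H_r$, and each $X_j$ has a density lying between two positive constants on $[0,1]$.

*Condition 2:* Each entry of $\Gamma$ is additive with components in $\mathcal H_r$. Moreover, $E\|\mathbf Z\|^2<\infty$ and $\boldsymbol\Sigma$ is invertible.

*Condition 3:* $n^{1/(2r)}\ll J_n\ll n^{1/2}$.

*Condition 4:* Each $\xi_k$ has a neighborhood on which $g$ is positive and Lipschitz.

*Condition 5:* $J_n\lambda_n\to0$ in probability.

Conditions 1–4 are those of Xu et al. (2014), with their third moment of $\mathbf Z$ reduced to a second. The requirement $d\ge r_0$ is implicit in their approximation bound (A.1). The next result shows when Condition 5 is available.

**PROPOSITION 1.** *Suppose that Condition 3 holds and that $\mathbf X$ has a joint density bounded away from zero on $[0,1]^m$. Then Condition 5 holds. In particular, it follows from Conditions 1 and 3 when $m=1$.*

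The proof is in the Appendix.

Every function in $\mathcal H_r$ is uniformly within $O(J_n^{-r})$ of a spline (Schumaker, 1981, Chapter 6). By Conditions 1–3, there are therefore an additive spline $\tilde f$ and a vector $\tilde\Gamma$ of additive splines such that

$$\sup_{\mathbf x}|f_0(\mathbf x)-\tilde f(\mathbf x)|+\sup_{\mathbf x}\|\Gamma(\mathbf x)-\tilde\Gamma(\mathbf x)\|=o(n^{-1/2}). \tag{3}$$

## 3 Asymptotic linearity of the WCQR estimator

Let $\mathcal F$ be the linear space of arrays $u_{ik}=\alpha_k+h_i$ with $\boldsymbol\alpha\in\mathbb R^K$ and $h\in\mathcal V$. For $y\in\mathbb R^n$, define

$$L(y,u)=\sum_{k=1}^K\sum_{i=1}^n w_k\rho_k(y_i-\xi_k-u_{ik}),\qquad Q(y)=\min_{u\in\mathcal F}L(y,u).$$

The minimum is attained because $L(y,\cdot)$ is coercive. Write $\boldsymbol\beta_S=\Pi_S\boldsymbol\beta^*+n^{-1/2}t$, and set

$$v=\Pi_S^Tt-\bar{\boldsymbol\delta},\qquad \mu_i=f_0(\mathbf X_i)-\tilde f(\mathbf X_i)-n^{-1/2}\mathbf Z_i^Tv,\qquad y_i(t)=\varepsilon_i+\mu_i. \tag{4}$$

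By (1), the minimum of (2) over $(\boldsymbol a,h)$ is $q_n(t)=Q\{y(t)\}$. Thus $n^{1/2}(\hat{\boldsymbol\beta}_S-\Pi_S\boldsymbol\beta^*)$ minimizes $q_n$. The following lemma is all that we need to know about the fitted intercepts and splines.

**LEMMA 1.** *Assume Conditions 1–5 and fix $t$. For every $c>0$, with probability tending to one, all minimizers $\hat u$ of $L\{y(t),\cdot\}$ over $\mathcal F$ satisfy $\max_{i,k}|\hat u_{ik}|\le c$.*

The proof is in the Appendix.

To state the theorem, let $\mathbf Z_i^*=\mathbf Z_i-\sum_j\mathbf P_{ij}\mathbf Z_j$, and define

$$\psi(x)=\sum_{k=1}^K w_k\{\tau_k-I(x<\xi_k)\},\qquad b=\sum_{k=1}^K w_kg(\xi_k),\qquad \mathbf G_n=\frac1{bn^{1/2}}\sum_{i=1}^n\mathbf Z_i^*\psi(\varepsilon_i).$$

Then $E\psi(\varepsilon)=0$, and the variance of $\psi(\varepsilon)/b$ is

$$\sigma^2(\boldsymbol w)=b^{-2}\sum_{k,l=1}^K w_kw_l\{\min(\tau_k,\tau_l)-\tau_k\tau_l\}.$$

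**THEOREM 1.** *Under Conditions 1–5, for every submodel $S$,*

$$\begin{aligned}n^{1/2}(\hat{\boldsymbol\beta}_S-\Pi_S\boldsymbol\beta^*)&=\boldsymbol\Sigma_S^{-1}\Pi_S\mathbf G_n+\boldsymbol\Sigma_S^{-1}\Pi_S\boldsymbol\Sigma\bar{\boldsymbol\delta}+o_p(1)\\ &\xrightarrow{d}\sigma(\boldsymbol w)\boldsymbol\Sigma_S^{-1}\Pi_S\mathbf G+\boldsymbol\Sigma_S^{-1}\Pi_S\boldsymbol\Sigma\bar{\boldsymbol\delta},\end{aligned} \tag{5}$$

*where $\mathbf G\sim N(0,\boldsymbol\Sigma)$ and $\mathbf G_n\xrightarrow{d}\sigma(\boldsymbol w)\mathbf G$.*

The proof is in the Appendix. Formula (5) is formula (3) of Xu et al. (2014). We have restored the factor $\sigma(\boldsymbol w)$ in the limit of $\mathbf G_n$, which their formula requires.

### 3.1 Rationale behind the proof

A subgradient $s$ of $Q$ at $y=y(t)$ is orthogonal to the splines. The profile score $\sum_i\mathbf Z_is_i$ is therefore essentially $\sum_i\mathbf U_is_i$. By Lemma 1, $s_i$ equals the explicit score $\psi(y_i)$ except at the small fraction of observations for which $y_i$ is close to some $\xi_k$.

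The differences $s_i-\psi(y_i)$ depend on the data in a complicated way, but only through the pairs $(\mathbf X_j,y_j)$. Given these pairs, the differences are constants and the $\mathbf U_i$ are independent. At the relevant observations, the conditional means of the $\mathbf U_i$ are of order $n^{-1/2}$ on average. A small fraction of such terms contributes $o_p(n^{1/2})$ to the score, and what remains is a sum of independent terms.

### 3.2 Need for an additional condition

When $m>1$, marginal densities do not control the leverages. Two covariates may be nearly equal, and the difference of two splines in them may then be governed by a single observation.

**PROPOSITION 2.** *There is a model with $m=4$, $p=K=1$, bounded $Z$ and linear splines that satisfies Conditions 1–4, but in which the full-model estimator satisfies $n^{1/2}(\hat\beta-\beta_0)\to0$ in probability along a subsequence.*

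The limit in (5) is nondegenerate, so the theorem fails for this model. The construction is given at the end of the Appendix and plays no part in the proof of Theorem 1.

## 4 Concluding remarks

Under Conditions 1–5, the linear representation of the WCQR estimator follows from consistency of the spline fit, two conditional moment bounds and convexity. The restriction $J_n\ll n^{1/2}$ enters only in verifying the leverage condition, and no logarithmic factor is lost.

The argument uses the independence of the errors and the covariates, and we make no claim for heteroscedastic errors. Nor do we claim that Condition 5 is the weakest possible repair. The example in Proposition 2 combines a singular design with heavy-tailed errors whose density is unbounded away from the median. Global assumptions on the errors might offer another repair.

## Appendix: Technical proofs

We use two standard results, in addition to spline approximation.

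*Symmetrization and contraction* (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $F_1,\ldots,F_n$ be independent random 1-Lipschitz functions on $\mathbb R$ that vanish at zero. Let $\zeta$ be a vector of independent symmetric signs. For bounded $T\subset\mathbb R^n$,

$$E\sup_{h\in T}\Big|\sum_i\{F_i(h_i)-EF_i(h_i)\}\Big|\le4E\sup_{h\in T}|\zeta^Th|. \tag{A.1}$$

*Convexity lemma* (Pollard, 1991). If random convex functions on a fixed Euclidean space converge in probability at each point to a finite nonrandom function, then they converge uniformly on compact sets, in probability.

Put $N_c=\{x:\min_k|x-\xi_k|\le c\}$, and fix $\eta>0$ such that $g$ is positive and Lipschitz on $N_{2\eta}$. Positive constants $C,c_0,c_1$ may depend on $t$, but not on $n$ or $c$. By Condition 4 and the boundedness of $G$,

$$|G(x-z)-G(x)|\le C|z|\qquad(x\in N_\eta,\ z\in\mathbb R). \tag{A.2}$$

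By (3) and (4), for fixed $t$,

$$n^{1/2}\mu_1\to-\mathbf Z_1^Tv,\qquad n^{1/2}|\mu_i|\le C(1+\|\mathbf Z_i\|),\qquad\|\mu\|=O_p(1). \tag{A.3}$$

**Proof of Lemma 1.** We may take $c\le\eta$. Condition on all the covariates. For $h\in\mathcal V$ we have $|h_i|=|(\mathbf Ph)_i|\le\lambda_n^{1/2}\|h\|$. Every column $u_k$ of an array in $\mathcal F$ belongs to $\mathcal V$. Hence all entries of the arrays in

$$B=\{u\in\mathcal F:\max_k\|u_k\|\le M\},\qquad M=c\lambda_n^{-1/2},$$

are at most $c$ in absolute value.

Let $\Delta(u)=L(y,u)-L(y,0)$, with $y=y(t)$. On the boundary of $B$ in $\mathcal F$, the positivity of $g$, (A.2) and the Cauchy–Schwarz inequality give

$$E\Delta(u)=\sum_{k,i}w_k\int_0^{u_{ik}}\{G(\xi_k+z-\mu_i)-\tau_k\}\,dz\ge c_0M^2-CM\|\mu\|.$$

Applying (A.1) for each $k$, with $T=\{h\in\mathcal V:\|h\|\le M\}$, gives

$$E\sup_{u\in B}|\Delta(u)-E\Delta(u)|\le CM\,E\|\mathbf P\zeta\|\le CMJ_n^{1/2}.$$

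By Markov's inequality, the conditional probability that $\Delta\le0$ somewhere on the boundary is at most $C\lambda_n^{1/2}(J_n^{1/2}+\|\mu\|)/c$. This tends to zero in probability by Condition 5 and (A.3), so the unconditional probability also tends to zero. Finally, $\Delta$ is convex and $\Delta(0)=0$. Whenever it is positive on the boundary of $B$, all its minimizers lie in $B$. □

**LEMMA A.1.** *The function $Q$ is convex. Let $s$ be a subgradient of $Q$ at $y$, and let $\hat u$ minimize $L(y,\cdot)$ over $\mathcal F$. Then $s\perp\mathcal V$ and $|s_i|\le\sum_kw_k$. Moreover, $s_i=\psi(y_i)$ whenever $|y_i-\xi_k|>|\hat u_{ik}|$ for all $k$.*

*Proof.* Partial minimization preserves convexity. Orthogonality follows from $Q(y\pm h)=Q(y)$ for $h\in\mathcal V$. Since $L(\cdot,\hat u)\ge Q$, with equality at $y$, the vector $s$ is also a subgradient of $L(\cdot,\hat u)$ at $y$. This function is a sum of functions of single coordinates, each with slopes bounded by $\sum_kw_k$. Under the stated inequalities, the $i$th of them has derivative $\psi(y_i)$ at $y_i$. □

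From now on, $s$ and $\hat u$ denote the subgradient and the minimizer of least norm at $y=y(t)$. They are measurable functions of $(\mathbf X_i,y_i)_{i\le n}$.

**LEMMA A.2.** *Under Conditions 1–5, for each fixed $t$,*

$$n^{-1/2}\sum_i\mathbf Z_is_i=n^{-1/2}\sum_i\mathbf U_i\psi(\varepsilon_i)-b\boldsymbol\Sigma v+o_p(1).$$

*Proof.* With $e_i=s_i-\psi(y_i)$,

$$\sum_i\mathbf Z_is_i-\sum_i\mathbf U_i\psi(\varepsilon_i)=\sum_i\Gamma(\mathbf X_i)s_i+\sum_i\mathbf U_ie_i+\sum_i\mathbf U_i\{\psi(y_i)-\psi(\varepsilon_i)\}.$$

*First sum.* Because $s\perp\mathcal V$, we may replace $\Gamma$ by $\Gamma-\tilde\Gamma$. As the $s_i$ are bounded, the sum is $o(n^{1/2})$ by (3).

*Second sum.* Let $U_i$ be one coordinate of $\mathbf U_i$. Fix $c\in(0,\eta]$ and let $A=\{\max_{i,k}|\hat u_{ik}|\le c\}$. Lemma 1 gives $P(A)\to1$, and Lemma A.1 gives $|e_i|\le C\,I(y_i\in N_c)$ on $A$.

Given $(\mathbf X_j,y_j)_{j\le n}$, the event $A$ and the $e_i$ are determined, while the $U_i$ are independent with means $\nu_i=E(U_i\mid\mathbf X_i,y_i)$. Therefore

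$$E\Big[I_A\Big\{n^{-1/2}\sum_i(U_i-\nu_i)e_i\Big\}^2\Big]\le CE\{U_1^2I(y_1\in N_c)\}, \tag{A.4}$$

$$E\Big[I_A\Big|n^{-1/2}\sum_i\nu_ie_i\Big|\Big]\le Cn^{1/2}E\{|\nu_1|I(y_1\in N_c)\}. \tag{A.5}$$

Since $y_1\to\varepsilon_1$ and $N_c$ is closed, the upper limit of the right side of (A.4) is at most $CE(U_1^2)P(\varepsilon\in N_c)\le Cc$.

For (A.5), write $\kappa(\mathbf X_1,y_1)=\operatorname{sign}(\nu_1)I(y_1\in N_c)$. Given the covariates, $y_1$ has density $g(\cdot-\mu_1)$, so

$$E\{|\nu_1|I(y_1\in N_c)\}=E\{U_1\kappa(\mathbf X_1,y_1)\}=E\Big[U_1\int_{N_c}\kappa(\mathbf X_1,x)\{g(x-\mu_1)-g(x)\}\,dx\Big].$$

Subtracting $g(x)$ has no effect because $E(U_1\mid\mathbf X_1)=0$. The integral is at most $Cc|\mu_1|$ in absolute value if $|\mu_1|\le\eta$, and at most $2\le2|\mu_1|/\eta$ otherwise. By (A.3) and dominated convergence, the right side of (A.5) is thus at most

$$CE\big[|U_1|(1+\|\mathbf Z_1\|)\{c+I(|\mu_1|>\eta)\}\big]\le Cc+o(1).$$

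As $c$ is arbitrary, the second sum is $o_p(n^{1/2})$.

*Third sum.* Its terms are independent and identically distributed. Their second moments tend to zero by dominated convergence, since $\psi$ is bounded and almost surely continuous at $\varepsilon_1$. So the sum is within $o_p(n^{1/2})$ of its mean.

The function $\Psi(z)=E\psi(\varepsilon+z)=\sum_kw_k\{\tau_k-G(\xi_k-z)\}$ satisfies $\Psi(0)=0$ and $\Psi'(0)=b$, and $|\Psi(z)|\le C|z|$ by (A.2). By (A.3) and dominated convergence, the mean of the sum divided by $n^{1/2}$ is

$$n^{1/2}E\{\mathbf U_1\Psi(\mu_1)\}\to-bE(\mathbf U_1\mathbf Z_1^T)v=-b\boldsymbol\Sigma v.\qquad\square$$

**Proof of Theorem 1.** Put

$$\tilde{\mathbf G}_n=\frac1{bn^{1/2}}\sum_i\mathbf U_i\psi(\varepsilon_i),\qquad t_n=\boldsymbol\Sigma_S^{-1}\Pi_S(\tilde{\mathbf G}_n+\boldsymbol\Sigma\bar{\boldsymbol\delta}).$$

The central limit theorem gives $\tilde{\mathbf G}_n\xrightarrow{d}\sigma(\boldsymbol w)\mathbf G$, and so $t_n=O_p(1)$. By Lemma A.2, at each fixed $t$ the convex function $q_n$ has the subgradient

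$$-n^{-1/2}\Pi_S\sum_i\mathbf Z_is_i=b\boldsymbol\Sigma_S(t-t_n)+o_p(1).$$

By convexity, $q_n(t)-q_n(0)$ lies between the left and right Riemann sums formed from the subgradients at $0,t/N,\ldots,t$. These sums equal $b\{(1\mp N^{-1})t^T\boldsymbol\Sigma_St/2-t^T\boldsymbol\Sigma_St_n\}+o_p(1)$. Since $N$ is arbitrary,

$$q_n(t)-q_n(0)+bt^T\boldsymbol\Sigma_St_n\xrightarrow{p}\tfrac12bt^T\boldsymbol\Sigma_St.$$

The convexity lemma makes this uniform on compact sets. Hence, for any $c>0$,

$$q_n(t)-q_n(t_n)=\tfrac12b(t-t_n)^T\boldsymbol\Sigma_S(t-t_n)+o_p(1)$$

uniformly over $\|t-t_n\|=c$. With probability tending to one this difference is positive on the whole sphere, and then every minimizer of $q_n$ lies inside it. This proves (5) with $\tilde{\mathbf G}_n$ in place of $\mathbf G_n$.

It remains to compare the two. Given the covariates, $\|\mathbf G_n-\tilde{\mathbf G}_n\|^2$ has mean $\sigma^2(\boldsymbol w)n^{-1}\sum_i\|\mathbf Z_i^*-\mathbf U_i\|^2$. Consider one coordinate, and regard $Z^*$, $U$ and $\Gamma$ as $n$-vectors. Then $Z^*-U=(\mathbf I-\mathbf P)\Gamma-\mathbf PU$. The first term has norm $o(1)$ by (3). For the second,

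$$E(\|\mathbf PU\|^2\mid\mathbf X_1,\ldots,\mathbf X_n)=\sum_i\mathbf P_{ii}E(U_i^2\mid\mathbf X_i)\le\lambda_nO_p(n)=o_p(n).$$

Thus $\mathbf G_n-\tilde{\mathbf G}_n=o_p(1)$. □

**Proof of Proposition 1.** This is a standard norm comparison; see Stone (1985) and Huang (2003). The squared supremum of a polynomial of degree $d$ on an interval is at most a constant times its mean square there. Every knot interval has length at least $1/(CJ_n)$.

Write an additive spline $h$ as a constant plus $m$ univariate splines with integral zero. These terms are orthogonal in $L^2([0,1]^m)$, so

$$\sup_{\mathbf x}h(\mathbf x)^2\le CJ_n\int h^2\le CJ_nE\,h(\mathbf X)^2.$$

Let $\boldsymbol\phi$ be a vector of additive splines forming an orthonormal basis under the law of $\mathbf X$. The last inequality gives $\|\boldsymbol\phi(\mathbf x)\|^2\le CJ_n$. The matrix $\mathbf H=n^{-1}\sum_i\boldsymbol\phi(\mathbf X_i)\boldsymbol\phi(\mathbf X_i)^T$ then satisfies, in Frobenius norm,

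$$E\|\mathbf H-\mathbf I\|^2\le n^{-1}E\|\boldsymbol\phi(\mathbf X)\|^4\le CJ_n^2/n\to0.$$

With probability tending to one, $\mathbf P_{ii}=n^{-1}\boldsymbol\phi(\mathbf X_i)^T\mathbf H^{-1}\boldsymbol\phi(\mathbf X_i)\le CJ_n/n$ for all $i$. Condition 3 completes the proof. □

**Proof of Proposition 2.** *The model.* Take $\tau_1=1/2$, $r=2$, $d=1$ and $a_0=f_0=\beta_0=0$. Let $Z$ be a symmetric sign independent of $(\mathbf X,\varepsilon)$. Put $n_l=64^l$, and use $4^l$ equal knot intervals when $n_l\le n<n_{l+1}$. Then $J_n\asymp n^{1/3}$, and Conditions 2 and 3 hold.

With probability $1/2$, the error is standard normal. With probability $p_l=1/\{2l(l+1)\}$, $l\ge1$, it is uniform on the set of points within $1/n_l$ of $\{\pm2,\pm2n_l\}$. This law is symmetric and satisfies Condition 4.

Let $X_1$ be uniform on $[0,1]$. For each $l\ge1$, divide $[2^{-l},2^{1-l})$ into $2^l$ cells of length $4^{-l}$, called level-$l$ cells. If $X_1$ lies in the middle half of such a cell, with center $x_0$, mark the observation with probability $1/2$. For a marked observation let $T=4^l(X_1-x_0)$. Independently, let $W=n_l$ with probability $25^{-l}$, and let $W$ be a symmetric sign otherwise. Set

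$$(X_2,X_3,X_4)=(X_1,X_1,X_1)+\frac{4^{-l}}{4n_l}(1,T,W).$$

For unmarked observations set $X_2=X_3=X_4=X_1$.

All four coordinates lie in the same closed cell. Unmarked observations contribute between $1/2$ and $1$ to each marginal density, and marked ones contribute at most $1/2$. So Condition 1 holds. From now on $n=n_l$ and $l\to\infty$, and we use absolute loss.

*Choice of a cell.* Call a marked observation extreme if $W=n$, and ordinary if $W=\pm1$. Put $\varepsilon_i'=\varepsilon_i-2W_i$. The expected number of extreme observations in a level-$l$ cell is $0.64^l/4$. The probability that some level-$l$ cell contains two of them is therefore at most $2^l(0.64)^{2l}\to0$. The total number of extreme observations with $|\varepsilon_i'|\le1/n$ is binomial, with mean at least $1.28^lp_l/16\to\infty$.

With probability tending to one, we can thus choose a level-$l$ cell $\mathcal C$ containing exactly one extreme observation, for which $|\varepsilon_i'|\le1/n$. The choice does not involve the $Z_i$.

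*Splitting the loss.* The function $H(x)=\operatorname{length}(\mathcal C\cap[0,x])$ is a linear spline. The three additive splines $H(X_j)-H(X_1)$, $j=2,3,4$, vanish except at the marked observations in $\mathcal C$, where they are proportional to $1$, $T$ and $W$. On those observations, every additive spline is a linear combination of $1$, $T$ and $W$.

The profile loss therefore splits as $\ell_1(\beta)+\ell_2(\beta)$. Here $\ell_1$ comes from regressing the marked observations in $\mathcal C$ on $(1,T,W)$, and $\ell_2$ comes from all the others. As in Lemma A.1, $\ell_2$ has a subgradient $-\sum_iZ_is_i$ at zero, with $|s_i|\le1$ and $s$ independent of the $Z_i$. Hence, simultaneously for all $\beta$,

$$\ell_2(\beta)\ge\ell_2(0)-O_p(8^l)|\beta|. \tag{A.6}$$

*A lower bound for $\ell_1$.* In any level-$l$ cell, let $\mathcal A$ be the set of ordinary observations with $|\varepsilon_i'|\le1/n$, and $\mathcal B$ the set of remaining ordinary ones. Put $z_i=(1,T_i,Z_i)^T$, so that $\|z_i\|\le2$.

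For an ordinary observation, $\varepsilon_i'$ is symmetric and independent of $z_i$, and $P(|\varepsilon_i'|\le1/n)\ge p_l/4$. Thus $\sum_{\mathcal B}\operatorname{sign}(\varepsilon_i')z_i$ has mean zero. The mean of $\sum_{\mathcal A}z_iz_i^T$ is $\operatorname{diag}(1,1/48,1)$ times a factor at least $c_0l^{-2}16^l$. Each entry of these two sums has variance at most $16^l$. By Chebyshev's inequality, with probability at least $1-12\cdot2^{-l}$, every entry is within $8^l$ of its mean in all $2^l$ cells.

In $\mathcal C$, write the residuals as $\varepsilon_i'-z_i^T\omega-\theta W_i$, where $\theta\in\mathbb R$ and $\omega\in\mathbb R^3$ has last coordinate $\beta$. The absolute residual minus $|\varepsilon_i'|$ is at least

- $n|\theta|-2\|\omega\|-2/n$ at the extreme observation;
- $|z_i^T\omega|-|\theta|-2/n$ on $\mathcal A$;
- $-\operatorname{sign}(\varepsilon_i')z_i^T\omega-|\theta|$ on $\mathcal B$.

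On summing, the terms in $|\theta|$ have a nonnegative total. We also have $|z_i^T\omega|\ge(z_i^T\omega)^2/(2\|\omega\|)$ for $\omega\ne0$, $\|\omega\|\ge|\beta|$ and $\sum|\varepsilon_i'|\ge\ell_1(0)$. So, with probability tending to one and for all $\beta$,

$$\ell_1(\beta)\ge\ell_1(0)-2+c_1l^{-2}16^l|\beta|. \tag{A.7}$$

Since $\hat\beta$ minimizes $\ell_1+\ell_2$, (A.6) and (A.7) give $|\hat\beta|=O_p(l^216^{-l})$. As $n^{1/2}=8^l$, it follows that $n^{1/2}\hat\beta\to0$ in probability along $n=n_l$. □
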